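# Multiscale Dual Averaging Method for Multiagent Saddle-Point Problems with Dependent Noise: The Minimax Rate and the Maxwell–Woodroofe Threshold

Claude

*Autonomous unpublished manuscript*

This paper determines which subgradient noises allow a network to solve a Lipschitz convex-concave problem on a compact set at the standard rate $O(1/\sqrt T)$. The network is time-varying and doubly stochastic with mixing time $\tau$, and projections have error $O(1/\sqrt T)$. The noise is square integrable and may be dependent across time, agents, and queries. It is described by bounds on the predictable part of its partial sums. For all regular bounds of this kind and $T\ge\tau^2$, we find the minimax duality gap up to absolute constants. A multiscale dual averaging method, tuned to the bounds, attains it. On a fixed network, the standard rate is attainable if and only if the bound on the network-averaged noise satisfies the Maxwell–Woodroofe condition. Ordinary dual averaging, with any deterministic monotone step sizes, loses this rate whenever the bound grows to infinity.

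## 1. Introduction

Distributed subgradient methods let a network of agents minimize, or find a saddle point of, a sum of private functions. Their standard accuracy after $T$ steps is $O(1/\sqrt T)$. Yuan and Yang [1] asked which imperfections leave this rate intact for saddle-point problems. They allowed inexact projections, and noise with zero mean and bounded variance.

That noise condition cannot suffice as it stands, because a Gaussian error drawn once and repeated forever satisfies it. The usual remedy is to assume a martingale difference sequence. This excludes drift, correlated data, and errors that cancel only across agents.

In this paper, we measure a noise by how much of its sum over the next $b$ steps can be predicted from the past. Let $\omega(b)$ bound this quantity for a single agent, and let $\bar\omega(b)$ bound it for the network average. Let $M^2$ bound the second moments, and let $\tau$ be the mixing time of the network. The governing quantity is

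$$
S_T=M+\sum_{2^j\le\tau}\frac{\omega(2^j)}{2^{j/2}}+\sum_{\tau<2^j\le T}\frac{\bar\omega(2^j)}{2^{j/2}},\tag{1}
$$

where $j$ runs over nonnegative integers. An agent's own noise counts only below the mixing time. Above it, only the average counts.

*Literature Review.* Dual averaging [2] was extended to networks in [3] and to multiagent saddle-point problems in [4]. For exact subgradients, the works [5, 6] confine the effect of the network to a term of order $1/T$. The work [7] treats saddle-point problems with unbiased stochastic oracles.

Finite-time results for dependent samples mostly rest on mixing assumptions. For minimization, the authors of [8] analyze mirror descent, the authors of [9] study mini-batches under polynomial mixing, and the authors of [10] adapt to an unknown Markov mixing time through random batch sizes. See also [11]. Smooth variational inequalities with Markovian noise are studied in [12].

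In probability theory, the condition $\sum_b\omega(b)b^{-3/2}<\infty$ is due to Maxwell and Woodroofe [13]. Peligrad and Utev [14] showed that it is optimal, in terms of this modulus, for the central limit theorem.

This paper makes three contributions.

1. We give a distributed method whose expected duality gap is $O(RS_T/\sqrt T+GR\tau/T)$ when it is tuned to $\omega$ and $\bar\omega$. Here $G$ is the Lipschitz constant and $R$ is the radius of the problem.
2. For regular moduli, defined in Section 3.2, we prove that no method beats $R\min\{G,S_T/\sqrt T\}$ by more than a constant factor. This gives the minimax rate for $T\ge\tau^2$ and the exact condition for the standard rate.
3. We show that ordinary dual averaging cannot replace the new method. For example, under the modulus $b^{1/4}$ its worst-case gap is at least of order $T^{-3/7}$, while the minimax rate is $T^{-1/2}$.

Unlike [8–10, 12], we assume no mixing or Markov property of the noise.

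Several ingredients have precedents. Pulling the iterates back to older ones resembles the Lookahead method for games [15]. Weights that grow with the observed movement come from [16, 17]. The network correction is a primal-dual scheme with error feedback, in the spirit of [5, 6]. The dyadic splitting of the noise follows the tradition of [13, 14].

Section 2 states the problem, Section 3 gives the method and the results, and Section 4 concludes. The proofs are in the Appendix.

*Notation and Terminology.* Norms are Euclidean; the weighted norm of [1] becomes Euclidean after rescaling. We write $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$ on the constraint set, and $C,c$ for positive absolute constants. A bold letter $\mathbf x=(x^1,\dots,x^N)$ collects one vector per agent, with $\langle\mathbf x,\mathbf y\rangle=N^{-1}\sum_i\langle x^i,y^i\rangle$ and the corresponding norm. The operator $\Pi$ subtracts the network mean from every component.

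## 2. Problem Setup

*2.1. Communication Network Model.* There are $N$ agents. At step $k$, they can multiply their collected vectors by a deterministic doubly stochastic matrix $P(k)$, supported on the directed links active at that step.

Fix powers of two $\tau=2^{j_0}\le T=2^J$, and put $K=T/\tau$. *Epoch* $r$ consists of the steps $r\tau,\dots,(r+1)\tau-1$. We write

$$
r(k)=\lfloor k/\tau\rfloor,\qquad W_r=P((r+1)\tau-1)\cdots P(r\tau).
$$

*2.2. Multiagent Saddle-Point Problem.* The agents solve

$$
\min_{w\in\mathcal W}\max_{z\in\mathcal Z}\ \mathsf L(w,z),\qquad \mathsf L=\frac1N\sum_{i=1}^N\mathsf L^i.
$$

The set $\mathcal X=\mathcal W\times\mathcal Z\subset\mathbb R^n\times\mathbb R^m$ is convex and compact. Each $\mathsf L^i$ is convex-concave and $G$-Lipschitz. Accuracy is measured by

$$
\operatorname{Gap}(w,z)=\max_{z'\in\mathcal Z}\mathsf L(w,z')-\min_{w'\in\mathcal W}\mathsf L(w',z).
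$$

This dominates the criterion $|\mathsf L(w,z)-\mathsf L^*|$ of [1], where $\mathsf L^*$ is the saddle value.

The proximal function $h$ is continuous and 1-strongly convex on $\mathcal X$, with $0=h(x_0)\le h\le R^2/2$. Hence $\|x-x_0\|\le R$ on $\mathcal X$. The associated projection is

$$
\pi(\theta)=\arg\min_{x\in\mathcal X}\{h(x)-\langle\theta,x\rangle\}.
$$

## 3. Main Results

*3.1. The Method and Assumptions.* Choose positive numbers $\gamma_0,\dots,\gamma_J$ with sum $\Gamma$, and set

$$
\xi=\frac R{\sqrt T},\qquad \mu=\frac{\Gamma\sqrt T+G\tau}{R},\qquad
\lambda_j=\frac{\gamma_j\sqrt T}R+\mu\Big(\mathbb 1_{j=0}+\sqrt{2^j/\tau}\,\mathbb 1_{j\le j_0}\Big).\tag{2}
$$

Each agent splits its accumulated subgradients among the levels $j=0,\dots,J$. Level $j$ stores a pair $(\varphi_j,\alpha_j)$, initially $(0,\lambda_j)$, and is active once every $2^j$ steps. All agents start at $x_0$.

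We suppress the agent index. Let $g_k$ be the noisy subgradient at $x_k$, and let $v_k=g_k+y_{r(k)}$, where $y_r$ is defined in (5) below. For $k=1,\dots,T$, with $D_k=\{j:2^j\text{ divides }k\}$, the agent computes

$$
\theta_k=\frac{v_{k-1}+\sum_{j\in D_k}\varphi_j}{\sum_{j\in D_k}\alpha_j},\qquad x_k=\pi^\xi(-\theta_k),\tag{3}
$$

where $\pi^\xi$ is an approximate projection. For each $j\in D_k$, it then sets, in this order,

$$
\varphi_j\leftarrow\alpha_j\theta_k,\qquad \alpha_j\leftarrow(1+d_{j,k})\alpha_j,\qquad\text{where } d_{j,k}=\frac{(\|x_k-x_{k-2^j}\|-2\xi)_+^2}{4R^2}.\tag{4}
$$

Let $\mathbf a_r$ be the average of $\mathbf x_k$ over epoch $r$. Put $\mathbf a_{-1}=\mathbf x_0$ and $\beta=1-1/(2\tau)$. Starting from $\mathbf s_0=\mathbf m_0=\mathbf y_0=0$, the agents set

$$
\begin{gathered}
\mathbf s_{r+1}=\beta\mathbf s_r+\mathbf a_r,\qquad \mathbf m_{r+1}=\beta W_r\mathbf m_r+\mathbf a_r,\\
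\mathbf y_{r+1}=\frac\mu\tau\big[\mathbf s_{r+1}-\mathbf m_{r+1}+8(I-W_r)\mathbf a_{r-1}\big].
\end{gathered}\tag{5}
$$

Both products with $W_r$ are computed during epoch $r$. A step therefore uses one subgradient, one approximate projection, and messages of two vectors.

Finally, the agents mix $\hat{\mathbf x}=T^{-1}\sum_{k<T}\mathbf x_k$ for $\lceil\log_2N\rceil$ further epochs, with no oracle calls. Agent $i$ outputs the resulting point $x^i_{\rm out}$.

**Assumption 1** (connectivity). For all $r$, $\|W_r-N^{-1}\mathbf 1\mathbf 1^\top\|_2\le1/2$.

The networks of [1], which are connected over every $B$ steps and have positive weights at least $\zeta$, satisfy this with $\tau=O(N^2B/\zeta)$ [18].

Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 2** (approximate projection). The point $\pi^\xi(\theta)$ lies in $\mathcal X$, within distance $\xi$ of $\pi(\theta)$. The errors are otherwise arbitrary, provided that $x_k^i$ is $\mathcal F_k$-measurable.

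**Assumption 3** (stochastic subgradient). We have $g_k^i=(g_w,-g_z)$, where $g_w$ is a subgradient in $w$ and $g_z$ a supergradient in $z$, at $x_k^i$, of a random convex-concave function $\mathsf L^i+e_k^i$. Both $g_k^i$ and $e_k^i$ are $\mathcal F_{k+1}$-measurable. For some $M\ge G$,

$$
\mathbb E\|g_k^i\|^2\le M^2,\qquad \mathbb E\operatorname{Lip}(e_k^i)^2\le M^2.
$$

We normalize $e_k^i(x_0)=0$ and put $\bar e_k=N^{-1}\sum_ie_k^i$. Conditional expectations of functions are taken in the space of continuous functions on $\mathcal X$.

**Assumption 4** (predictability). There are positive functions $\omega,\bar\omega$ such that the following hold for windows $I=\{s,\dots,s+b-1\}\subset\{0,\dots,T-1\}$.

(i) If $I$ lies inside one epoch, then $\mathbb E\operatorname{Lip}\big(\mathbb E_s\sum_{k\in I}e_k^i\big)^2\le\omega(b)^2$ for every $i$.

(ii) If $I$ is a union of epochs, then $\mathbb E\operatorname{Lip}\big(\mathbb E_s\sum_{k\in I}\bar e_k\big)^2\le\bar\omega(b)^2$.

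The additive noise $\phi_k^i$ of [1] is the case of affine $e_k^i$. There it suffices to bound the $L^2$ norms of $\mathbb E_s\sum_{k\in I}\phi_k^i$ and of its network average. Part (i) always holds with $\omega(b)=Mb$, so that choice assumes nothing further about individual agents.

*3.2. Convergence Results.* Put $\sigma_0=M+\omega(1)$. Put $\sigma_j=2^{-j/2}\omega(2^j)$ for $1\le j\le j_0$, and $\sigma_j=2^{-j/2}\bar\omega(2^j)$ for $j_0<j\le J$. Then $S_T=\sum_j\sigma_j$.

**Theorem 5.** *Under Assumptions 1–4, suppose that $\Gamma\ge\max\{G,\sigma_{j_0}\}$. Then the method (2)–(5) satisfies, for every agent $i$,*

$$
\mathbb E\operatorname{Gap}(x^i_{\rm out})\le\frac{CR}{\sqrt T}\sum_{j=0}^J\Big[\gamma_j+\sigma_j\sqrt{\ln(\mathrm e+\sigma_j/\gamma_j)}\Big]+\frac{CGR\tau}T.\tag{6}
$$

*In particular, the choice $\gamma_j=\sigma_j$ gives*

$$
\mathbb E\operatorname{Gap}(x^i_{\rm out})\le C\Big(\frac{RS_T}{\sqrt T}+\frac{GR\tau}T\Big).\tag{7}
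$$

Call a modulus $\omega$ *regular* if $\omega(b)$ is nondecreasing, $\omega(b)/b$ is nonincreasing, and $\omega(1)\le M$. A pair $(\omega,\bar\omega)$ is regular if both members are regular and $\bar\omega\le\omega$.

**Theorem 6.** *Let $(\omega,\bar\omega)$ be regular. Consider any method that makes $T$ oracle calls per agent and outputs $x\in\mathcal X$. It may be randomized and centralized, and may use exact projections. There is a one-dimensional problem with zero-mean Gaussian additive noise, satisfying Assumptions 3 and 4, on which*

$$
\mathbb E\operatorname{Gap}(x)=\mathbb E|\mathsf L(x)-\mathsf L^*|\ge cR\min\{G,S_T/\sqrt T\}.
$$

**Corollary 7.** *For regular $(\omega,\bar\omega)$ and $T\ge\tau^2$, the minimax expected gap under Assumptions 1–4 is, up to absolute constants,*

$$
R\min\{G,S_T/\sqrt T\}.
$$

*With all other parameters fixed, it is $O(1/\sqrt T)$ if and only if*

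$$
\sum_{b\ge1}\frac{\bar\omega(b)}{b^{3/2}}<\infty.\tag{8}
$$

*Proof.* Combine (7) and Theorem 6, using $\operatorname{Gap}\le2GR$ and $G\tau/T\le S_T/\sqrt T$. By regularity, (8) is equivalent to $\sup_TS_T<\infty$. ∎

For one agent and exact projections, the method of [1] is

$$
\varphi_0=0,\qquad x_k=\pi(-\varphi_k/\alpha_k),\qquad\varphi_{k+1}=\varphi_k+g_k,\qquad\hat x=\frac1T\sum_{k<T}x_k.\tag{9}
$$

**Theorem 8.** *Let $\mathcal W$ and $\mathcal Z$ be unit discs, with $h=\|\cdot\|^2/2$, $G=R=\sqrt2$, and $M=2$. Let $\omega$ be regular with $\omega(1)\le1$, and let $\rho\ge1$ be an integer with $24\rho^2\le T\omega(\rho)$. For every deterministic, positive, nondecreasing sequence $(\alpha_k)$, there is a problem with zero-mean additive noise such that every sum of $b$ consecutive noise vectors has norm at most $\omega(b)$, and the method (9) has*

$$
\operatorname{Gap}(\hat x)\ge\frac{\rho}{8T}.
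$$

Theorems 5, 6, and 8 are proved in the Appendix.

*Remark 9.* If $\omega$ is unbounded, one can take $\rho/\sqrt T\to\infty$, so (9) loses the standard rate. For $\omega(b)=b^\kappa$ with $0<\kappa<1/2$, its gap is at least of order $T^{-(1-\kappa)/(2-\kappa)}$, although (8) holds. The cause is resonance: the iterates circle the saddle point, and a small noise in phase with them drives the dual vector outward. The levels in (3) penalize movement at every time scale.

*Remark 10.* Theorem 5 covers the following cases.

(a) For martingale differences, one can take $S_T=O(M)$. This recovers the known form of the rate [6, 7].

(b) If the averaged additive noise is merely uncorrelated in time with zero mean, then $\bar\omega(b)=M\sqrt b$ is valid. The gap is $O(MR(\sqrt\tau+\ln T)/\sqrt T)$, even if each agent's own noise is biased.

(c) Suppose the agents have independent zero-mean additive noises whose window sums have $L^2$ norm at most $Mb^H$, for a fixed $H\in(1/2,1)$. Then $\bar\omega(b)=Mb^H/\sqrt N$ is valid. The gap is of order at most $MR\,(T^{H-1}/\sqrt N+\tau^{H-1/2}/\sqrt T)$, so cooperation reduces the leading term by $\sqrt N$.

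(d) Suppose $G$-Lipschitz convex-concave sample functions are driven by a process whose conditional law $t$ steps ahead is within $O(t^{-\kappa})$ of the target law in total variation. Then $\omega(b)=\bar\omega(b)=O(G\sum_{t\le b}t^{-\kappa})$ is valid. The gap is $O(T^{-1/2})$ for $\kappa>1/2$ and $O(T^{-\kappa})$ for $\kappa<1/2$. For minimization and $\kappa<1$, the bounds stated in [8] and [9] have exponents $\kappa/(2\kappa+1)$ and $\kappa/(\kappa+1)$, respectively.

*Remark 11.* If the moduli are unknown, take $\gamma_j=2M\sqrt\tau/(j+1)^2$. Since we may assume $\omega(b)\le Mb$, Theorem 5 applies. It bounds the gap by

$$
\frac{CR}{\sqrt T}\Big[M\sqrt\tau+S_T\sqrt{\ln\big(\mathrm e+(J+1)^2S_T/M\big)}\Big].
$$

## 4. Conclusion

For regular predictability bounds and $T\ge\tau^2$, the sum (1) determines the minimax accuracy of multiagent saddle-point computation. The standard rate survives exactly when the bound on the averaged noise satisfies the Maxwell–Woodroofe condition.

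Our lower bound concerns the whole class described by Assumption 4. It does not decide whether the logarithm in Remark 10(b) is needed for the smaller class of uncorrelated noises. Nor does it address the term $GR\tau/T$, which matters only when $T<\tau^2$.

## Appendix

### Proof of Theorem 5

We use three lemmas. The first shows that movement at any scale lowers the regret bound. The other two charge the network and the noise to that movement.

Define

$$
U_j^i=\sum_k\|x_k^i-x^i_{k-2^j}\|^2,\qquad V_j^i=\sum_kd^i_{j,k},
$$

where $k$ runs over the multiples of $2^j$ in $[1,T]$. Put $U_j=N^{-1}\sum_iU_j^i$ and $V_j=N^{-1}\sum_i\mathbb EV_j^i$. By (4), each term of $U_j^i$ is at most $8R^2d^i_{j,k}+8\xi^2$. Therefore

$$
U_j^i\le8R^2(1+V_j^i),\qquad\mathbb EU_j\le8R^2(1+V_j).\tag{A.1}
$$

We also write $[k]_j=2^j\lfloor k/2^j\rfloor$. Note that $[k]_{j+1}$ equals either $[k]_j$ or $[k]_j-2^j$.

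**Lemma A.1.** *On every sample path, for every $i$ and every $u\in\mathcal X$,*

$$
\sum_{k<T}\langle v_k^i,x_k^i-u\rangle\le R^2\sum_j\lambda_j\big(1-2^{V_j^i-1}\big)+4R\sqrt{1+V_0^i}\,\Big(\sum_{k<T}\|v_k^i\|^2\Big)^{1/2}.
$$

*Proof.* Fix the agent. Let $\tilde x_k=\pi(-\theta_k)$ and $\tilde x_0=x_0$. Assumption 2 gives

$$
d_{j,k}\le\frac{\|\tilde x_k-\tilde x_{k-2^j}\|^2}{4R^2}\le1.\tag{A.2}
$$

For the current state of level $j$, let $Q_j(x)=\langle\varphi_j,x\rangle+\alpha_jh(x)$. We maintain numbers $\nu_j$ such that

$$
Q_j(x)\ge\nu_j+\frac{\alpha_j}4\|x-\tilde x_t\|^2\qquad(x\in\mathcal X),\tag{A.3}
$$

where $t$ is the last step at which level $j$ was active. Initially this holds with $t=0$ and $\nu_j=0$.

Consider step $k$, and mark updated values by a plus sign. Let

$$
A=\sum_{j\in D_k}\alpha_j,\qquad Q=\langle v_{k-1},\cdot\rangle+\sum_{j\in D_k}Q_j.
$$

The function $Q$ is $A$-strongly convex with minimizer $\tilde x_k$. Since $h\ge0$, for $j\in D_k$ we have

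$$
Q_j^+(x)\ge\frac{\alpha_j}AQ(x)\ge\frac{\alpha_j}AQ(\tilde x_k)+\frac{\alpha_j}2\|x-\tilde x_k\|^2.
$$

As $\alpha_j^+\le2\alpha_j$, inequality (A.3) persists with $\nu_j^+=\alpha_jQ(\tilde x_k)/A$. By (A.3) before the update and by (A.2),

$$
\sum_{j\in D_k}(\nu_j^+-\nu_j)=Q(\tilde x_k)-\sum_{j\in D_k}\nu_j\ge\langle v_{k-1},\tilde x_k\rangle+R^2\sum_{j\in D_k}(\alpha_j^+-\alpha_j).
$$

Sum this over $k$. At the end $\sum_j\varphi_j=\sum_kv_k$, so

$$
\sum_j\nu_j\le\sum_jQ_j(u)\le\sum_k\langle v_k,u\rangle+\frac{R^2}2\sum_j\alpha_j^{\rm end}.
$$

Consequently,

$$
\sum_{k<T}\langle v_k,\tilde x_{k+1}-u\rangle\le R^2\sum_j\big(\lambda_j-\alpha_j^{\rm end}/2\big).
$$

Since $1+d\ge2^d$ on $[0,1]$, we have $\alpha_j^{\rm end}\ge\lambda_j2^{V_j^i}$. Finally, (A.1) gives

$$
\Big(\sum_{k<T}\|x_k-\tilde x_{k+1}\|^2\Big)^{1/2}\le\sqrt{U_0^i}+R\le4R\sqrt{1+V_0^i}.
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

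**Lemma A.2.** *Let $\Delta=\sum_{j\le j_0}(2^jU_j/\tau)^{1/2}$. There is a bounded random variable $Y\ge0$ such that, on every sample path:*

(a) $\sum_{k<T}\langle\mathbf y_{r(k)},\mathbf x_k\rangle\ge\mu(Y^2/2-1152\Delta^2)$;

(b) $\sum_{k<T}\|\mathbf y_{r(k)}\|^2\le(15\mu Y)^2$;

(c) $T\|\Pi\hat{\mathbf x}\|\le(\tau+\sqrt T)Y$;

(d) $\sum_{r<K}\|\Pi\mathbf x_{r\tau}\|^2\le(Y+\Delta)^2$.

*Moreover, $\sum_iy_r^i=0$ for every $r$.*

*Proof.* Let $\mathbf b_r=\Pi\mathbf a_r$, $\mathbf p_r=\Pi\mathbf s_r$, and $\mathbf q_r=\Pi\mathbf m_r$. For a sequence, write $|\mathbf b|^2=\sum_{r=0}^{K-1}\|\mathbf b_r\|^2$. Define

$$
Y^2=\|\mathbf p_K\|^2+|\mathbf p|^2/\tau+|\mathbf b|^2.
$$

We have $\sum_{k<T}\|\mathbf x_{[k]_j}-\mathbf x_{[k]_{j+1}}\|^2\le2^jU_j$. Telescoping over $j<j_0$ and applying the Jensen and Minkowski inequalities gives

$$
\Big(\sum_{r<K}\|\mathbf a_r-\mathbf x_{r\tau}\|^2\Big)^{1/2}\le\sum_{j<j_0}(2^jU_j/\tau)^{1/2}.
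$$

This proves (d). Together with the definition of $U_{j_0}$, it also gives

$$
\sum_{r=0}^{K-1}\|\mathbf a_r-\mathbf a_{r-1}\|^2\le4\Delta^2.\tag{A.4}
$$

By double stochasticity, $\mathbf s_r$ and $\mathbf m_r$ have the same network mean, and $W_r$ commutes with $\Pi$. Hence $\mathbf y_r$ has mean zero, and

$$
\frac\tau\mu\mathbf y_r=\mathbf p_r-\mathbf q_r+8(I-W_{r-1})\mathbf b_{r-2}.\tag{A.5}
$$

Here $\mathbf b_{-1}=\mathbf b_{-2}=0$ and $W_{-1}=N^{-1}\mathbf 1\mathbf 1^\top$. We pair each term of (A.5) with $\mathbf b_r$.

First, $\mathbf p_{r+1}=\beta\mathbf p_r+\mathbf b_r$. Squaring, summing, and using $1/2\le\beta<1$, we get

$$
\sum_{r<K}\langle\mathbf p_r,\mathbf b_r\rangle=\frac{\|\mathbf p_K\|^2+(1-\beta^2)|\mathbf p|^2-|\mathbf b|^2}{2\beta}\ge\frac{\|\mathbf p_K\|^2}2+\frac{|\mathbf p|^2}{2\tau}-|\mathbf b|^2.
$$

Second, Assumption 1 gives $\|\mathbf q_{r+1}\|\le\|\mathbf q_r\|/2+\|\mathbf b_r\|$. So $|\mathbf q|\le2|\mathbf b|$, and $\sum_r\langle\mathbf q_r,\mathbf b_r\rangle\le2|\mathbf b|^2$.

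Third, Assumption 1 gives

$$
\langle(I-W_{r-1})\mathbf b_{r-2},\mathbf b_r\rangle\ge\tfrac12\|\mathbf b_r\|^2-\tfrac32\|\mathbf b_r-\mathbf b_{r-2}\|\,\|\mathbf b_r\|.
$$

By (A.4), the sum of the right side over $r$ is at least $|\mathbf b|^2/2-6\Delta|\mathbf b|$.

Combining the three estimates,

$$
\frac\tau\mu\sum_{r<K}\langle\mathbf y_r,\mathbf a_r\rangle\ge\frac{Y^2}2+\frac{|\mathbf b|^2}2-48\Delta|\mathbf b|\ge\frac{Y^2}2-1152\Delta^2.
$$

This is (a). From (A.5), $(\tau/\mu)|\mathbf y|\le|\mathbf p|+14|\mathbf b|\le15\sqrt\tau\,Y$, which gives (b). Finally,

$$
T\Pi\hat{\mathbf x}=\tau\sum_{r<K}\mathbf b_r=\tau\mathbf p_K+\frac12\sum_{r<K}\mathbf p_r,
$$

and (c) follows from the Cauchy–Schwarz inequality. ∎

**Lemma A.3.** *Let $u$ be an $\mathcal F_T$-measurable point of $\mathcal X$, and let $u_k=\mathbb E_ku=(u_k^w,u_k^z)$. Let $\eta_k^i$ denote either the sequence $(w_k^i,u_k^z)$ or the sequence $(u_k^w,z_k^i)$. Then*

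$$
\Big|\frac1N\sum_i\sum_{k<T}\mathbb E\,e_k^i(\eta_k^i)\Big|\le3R\sqrt T\sum_j\sigma_j\sqrt{1+V_j}+\sigma_{j_0}\sqrt T\,\|Y+\Delta\|_{L^2}.
$$

*Proof.* Martingale increments are orthogonal. Along any partition of $[0,T]$, the expected sum of the squared increments of $(u_k)$ is thus $\mathbb E\|u-u_0\|^2\le\mathbb E\|u-x_0\|^2\le R^2$. With (A.1), this gives

$$
\frac1N\sum_i\sum_s\mathbb E\|\eta_s^i-\eta^i_{s-2^j}\|^2\le9R^2(1+V_j),\tag{A.6}
$$

where $s$ runs over the multiples of $2^j$ in $[1,T]$. By convexity, the same bound holds for the network mean $\bar\eta_s$. Decompose

$$
\begin{aligned}
e_k^i(\eta_k^i)={}&\sum_{j<j_0}\big[e_k^i(\eta^i_{[k]_j})-e_k^i(\eta^i_{[k]_{j+1}})\big]+\big[e_k^i(\eta^i_{[k]_{j_0}})-e_k^i(\bar\eta_{[k]_{j_0}})\big]\\
&+\sum_{j_0\le j<J}\big[e_k^i(\bar\eta_{[k]_j})-e_k^i(\bar\eta_{[k]_{j+1}})\big]+e_k^i(\bar\eta_0).
\end{aligned}
$$

Fix $j<j_0$, and group the indices $k$ by $s=[k]_j$. Each group is a window of length $2^j$ inside an epoch. The two evaluation points are constant over the window and $\mathcal F_s$-measurable. Under the expectation, we may therefore replace $\sum_ke_k^i$ by $\mathbb E_s\sum_ke_k^i$.

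A window with $[k]_{j+1}=s$ contributes zero. By Assumption 4(i), any other window contributes at most $2^{j/2}\sigma_j\|\eta^i_s-\eta^i_{s-2^j}\|_{L^2}$ in absolute value. There are at most $T/2^j$ windows. By the Cauchy–Schwarz inequality and (A.6), level $j$ contributes at most $3R\sqrt T\sigma_j\sqrt{1+V_j}$ after averaging over the agents.

For $j_0\le j<J$, the evaluation points do not depend on $i$. Averaging replaces $e_k^i$ by $\bar e_k$, and the same argument gives the same bound. It uses Assumption 4(ii) when $j>j_0$, and Assumption 4(i) with Minkowski's inequality when $j=j_0$.

The last term is treated likewise, with a single window. Since $\bar e_k(x_0)=0$ and $\|\bar\eta_0-x_0\|\le R$, it contributes at most $R\sqrt T\sigma_J$.

For the remaining bracket, the windows are the epochs. Its contribution is at most

$$
\omega(\tau)\sqrt K\Big(\mathbb E\sum_{r<K}\|\Pi\mathbf x_{r\tau}\|^2\Big)^{1/2}.
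$$

Lemma A.2(d) and the inequality $\omega(\tau)\sqrt K\le\sigma_{j_0}\sqrt T$ finish the proof. ∎

*Proof of Theorem 5.* Let $\bar x=(\bar w,\bar z)$ be the network mean of $\hat{\mathbf x}$. Choose a measurable $u=(u^w,u^z)\in\mathcal X$ with $\operatorname{Gap}(\bar x)=\mathsf L(\bar w,u^z)-\mathsf L(u^w,\bar z)$. Let $u_k=\mathbb E_ku$ and

$$
\Lambda=\frac1N\sum_i\sum_{k<T}\mathbb E\langle g_k^i,x_k^i-u\rangle.
$$

*Bounding $\Lambda$.* Average Lemma A.1 over the agents and take expectations. Use Jensen's inequality for $2^V$, the identity $\sum_iy_r^i=0$, and Lemma A.2(a),(b). This gives

$$
\begin{aligned}
\Lambda\le{}&R^2\sum_j\lambda_j(1-2^{V_j-1})+4R\sqrt{1+V_0}\,\big(M\sqrt T+15\mu\|Y\|_{L^2}\big)\\
&-\frac\mu2\mathbb EY^2+1152\mu\,\mathbb E\Delta^2.
\end{aligned}\tag{A.7}
$$

*Bounding the gap.* Since $g_k^i$ is $\mathcal F_{k+1}$-measurable,

$$
\mathbb E\langle g_k^i,x_k^i-u\rangle=\mathbb E\langle g_k^i,x_k^i-u_k\rangle-\mathbb E\langle g_k^i,u_{k+1}-u_k\rangle.
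$$

The last expectations sum over $k$ to at most $MR\sqrt T$, by orthogonality of the increments. Assumption 3 gives

$$
\langle g_k^i,x_k^i-u_k\rangle\ge(\mathsf L^i+e_k^i)(w_k^i,u_k^z)-(\mathsf L^i+e_k^i)(u_k^w,z_k^i).
$$

Lemma A.3 bounds both noise terms. For the remaining terms, $x_k^i$ is $\mathcal F_k$-measurable, so the conditional Jensen inequality gives

$$
\mathbb E\big[\mathsf L^i(w_k^i,u_k^z)-\mathsf L^i(u_k^w,z_k^i)\big]\ge\mathbb E\big[\mathsf L^i(w_k^i,u^z)-\mathsf L^i(u^w,z_k^i)\big].
$$

By convexity, concavity, and the Lipschitz property, the average of the right side over $k$ and $i$ is at least $\mathbb E[\operatorname{Gap}(\bar x)-2G\|\Pi\hat{\mathbf x}\|]$.

The final mixing gives $\|x^i_{\rm out}-\bar x\|\le\sqrt N\,2^{-\lceil\log_2N\rceil}\|\Pi\hat{\mathbf x}\|\le\|\Pi\hat{\mathbf x}\|$. Hence

$$
\operatorname{Gap}(x^i_{\rm out})\le\operatorname{Gap}(\bar x)+2G\|\Pi\hat{\mathbf x}\|.
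$$

The hypothesis on $\Gamma$ implies $G(\tau+\sqrt T)\le\mu R$ and $\sigma_{j_0}\sqrt T\le\mu R$. Using Lemma A.2(c) and $M\le\sigma_0$, we obtain

$$
T\,\mathbb E\operatorname{Gap}(x^i_{\rm out})\le\Lambda+7R\sqrt T\sum_j\sigma_j\sqrt{1+V_j}+6\mu R\|Y\|_{L^2}+2\mu R\|\Delta\|_{L^2}.\tag{A.8}
$$

*Absorbing the movement.* Substitute (A.7) into (A.8). Since $\lambda_0\ge\mu$, the terms containing $Y$ total at most

$$
66\mu R\sqrt{1+V_0}\,\|Y\|_{L^2}-\frac\mu2\|Y\|_{L^2}^2\le CR^2\lambda_0(1+V_0).
$$

The Cauchy–Schwarz inequality gives $\Delta^2\le4\sum_{j\le j_0}\sqrt{2^j/\tau}\,U_j$. By (2) and (A.1), the terms containing $\Delta$ therefore total at most $CR^2\sum_j\lambda_j(1+V_j)$.

Split each exponential term into two halves, and use $R\lambda_j\ge\gamma_j\sqrt T$ in one of them. Then

$$
\begin{aligned}
T\,\mathbb E\operatorname{Gap}(x^i_{\rm out})\le{}&R^2\sum_j\lambda_j\big[C(1+V_j)-2^{V_j-2}\big]\\
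&+R\sqrt T\sum_j\big[11\sigma_j\sqrt{1+V_j}-\gamma_j2^{V_j-2}\big].
\end{aligned}
$$

The first bracket is at most an absolute constant, and $\sum_j\lambda_j\le6\mu$. If the second bracket is positive, then $\sqrt{1+V_j}\le2^{(1+V_j)/2}$ implies $1+V_j\le2\log_2(88\sigma_j/\gamma_j)$. So this bracket is always at most $C\sigma_j\sqrt{\ln(\mathrm e+\sigma_j/\gamma_j)}$. This proves (6).

The choice $\gamma_j=\sigma_j$ satisfies the hypothesis on $\Gamma$ and gives (7). ∎

### Proof of Theorem 6

**Lemma A.4.** *Let $\omega$ be regular, and let $a_j=2^{-j/2}\omega(2^j)$ for $0\le j\le q$. Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent standard Gaussian variables, with $\mathcal F_s=\sigma(\varepsilon_t:t<s)$. There is a process $\phi_k=\sum_{t=0}^{2^q-1}c_t\varepsilon_{k-t}$ such that, for all $s$ and all $b\le2^q$,*

$$
\|\phi_k\|_{L^2}\le\frac M2,\qquad\Big\|\mathbb E_s\sum_{k=s}^{s+b-1}\phi_k\Big\|_{L^2}\le\omega(b),\qquad\sum_tc_t\ge\frac1{624}\Big(M+\sum_{j\le q}a_j\Big).
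$$

*Proof.* We first select dominant scales, a standard device for quasiconcave functions. All scale indices lie in $\{0,\dots,q\}$. Let

$$
\mathcal S=\{j:a_l\le a_j2^{|j-l|/4}\text{ for all }l\}.
$$

For each $l$, a maximizer $j$ of $a_j2^{-|j-l|/4}$ lies in $\mathcal S$, by the triangle inequality. It also satisfies $a_l\le a_j2^{-|j-l|/4}$. Summing over $l$ gives

$$
\sum_la_l\le12\sum_{j\in\mathcal S}a_j.\tag{A.9}
$$

Regularity gives $a_j2^{-|j-l|/2}\le a_l$ for all $j,l$. Fix $l$, and let $j'$ be the member of $\mathcal S$ nearest to $l$ on one side. Any member $j$ on that side satisfies

$$
a_j2^{-|j-l|/2}\le a_{j'}2^{-|j'-l|/2}2^{-|j-j'|/4}\le a_l2^{-|j-j'|/4}.
$$

Summing over both sides gives

$$
\sum_{j\in\mathcal S}a_j2^{-|j-l|/2}\le13a_l.\tag{A.10}
$$

Now set

$$
\psi_k^j=2^{-j}\sum_{t=0}^{2^j-1}\varepsilon_{k-t},\qquad\phi_k=\frac M4\varepsilon_k+\frac1{52}\sum_{j\in\mathcal S}a_j\psi_k^j.
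$$

The first claim follows from (A.10) with $l=0$, and the third from (A.9).

For the second, let $2^l\le b<2^{l+1}$. The variable $\mathbb E_s\sum_{k=s}^{s+b-1}\psi_k^j$ combines fewer than $2^j$ of the $\varepsilon_t$, with coefficients at most $\min\{1,b2^{-j}\}$. Its $L^2$ norm is therefore at most $2\cdot2^{l/2}2^{-|j-l|/2}$. By (A.10), the total is at most $2^{l/2}a_l\le\omega(b)$. ∎

*Proof of Theorem 6.* Give all agents the same scalar noise, built in one of two ways.

1. Apply Lemma A.4 to $\bar\omega$ with $q=J$. Both parts of Assumption 4 hold, since $\bar\omega\le\omega$.
2. Apply Lemma A.4 to $\omega$ with $q=j_0$, using an independent copy in each epoch. The variables $\varepsilon_t$ that precede a copy's first sample enter the filtration together with that sample. Part (i) holds by the lemma, and the conditional expectations in part (ii) vanish.

Each construction uses at most $2T$ Gaussian variables. In at least one of them, the coefficient sum $A=\sum_tc_t$ is at least $S_T/1248$. Use that one, and include the method's random seed in $\mathcal F_0$.

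Let $\mathcal W=[-R,R]$, let $\mathcal Z$ be a point, and let $h(w)=w^2/2$. Consider the two problems

$$
\mathsf L^i(w)=\pm\delta w,\qquad\delta=\min\{G/2,\ A/(4\sqrt T)\}.
$$

Both satisfy Assumption 3. Whatever the queries, the observations are $\pm\delta+\phi_k$. They are a fixed linear image of the variables $\varepsilon_t\pm\delta/A$. The Kullback–Leibler divergence between the two observation laws is thus at most $4T\delta^2/A^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

The errors of an output $w$ in the two problems are $\delta(R\pm w)$. They are nonnegative and sum to $2\delta R$. The two expected errors therefore sum to at least $\delta R$, and one of them is at least $\delta R/2$. ∎

### Proof of Theorem 8

Identify each disc with the unit disc of $\mathbb C$. The hypotheses imply $\omega(\rho)\le\rho\le T/24$.

*Case 1: $\alpha_{T/2}>\rho$.* Take $\mathsf L=\delta\operatorname{Re}w$ with $\delta=\rho/(2T)$, and no noise. Then $w_k=-\min\{1,k\delta/\alpha_k\}$, which is at least $-1/2$ for $T/2\le k<T$. Hence $\hat w\ge-3/4$, and the gap is at least $\delta/4=\rho/(8T)$.

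*Case 2: $\alpha_{T/2}\le\rho$.* Take $\mathsf L=\langle w,z\rangle$, so that the exact subgradient vector is $(z,-w)$. Use noise of the form $(\phi_k,\mathrm i\phi_k)$, where $\mathrm i^2=-1$. By induction, the dual vector has the form $(\chi_k,\mathrm i\chi_k)$. With $s_k=\max\{\alpha_k,|\chi_k|\}$, we have

$$
w_k=-\chi_k/s_k,\qquad z_k=\mathrm iw_k,\qquad\chi_{k+1}=(1-\mathrm i/s_k)\chi_k+\phi_k.
$$

Set $\Theta_0=0$, $\Theta_{k+1}=\Theta_k+\arctan(1/s_k)$, and $\delta=\omega(\rho)/(12\rho)$. Let $\phi_k=\delta\exp(-\mathrm i\Theta_{k+1})$ while $|\chi_k|<\rho$, and $\phi_k=0$ afterwards. Then

$$
\chi_k=|\chi_k|\exp(-\mathrm i\Theta_k),\qquad|\chi_{k+1}|\ge|\chi_k|+|\phi_k|.
$$

So $|\chi_k|$ reaches $\rho$ within $\lceil\rho/\delta\rceil\le T/2$ steps, and $|\chi_T|\ge\rho$.

While the noise is nonzero, $s_k$ is nondecreasing and at most $\rho$. The phase increments are then monotone and lie in $[\pi/(4\rho),\pi/2]$.

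The Kusmin–Landau inequality [19] states that if the successive differences of a finite real sequence $(t_k)$ are monotone and lie in $[\vartheta,2\pi-\vartheta]$, with $0<\vartheta\le\pi$, then $|\sum_k\exp(\mathrm it_k)|\le\cot(\vartheta/4)$. Here this bound is at most $6\rho$. Every sum of $b$ consecutive noise vectors therefore has norm at most

$$
\sqrt2\,\delta\min\{b,6\rho\}\le\omega(\rho)\min\{b/\rho,1\}\le\omega(b).
$$

The same inequality gives $|\sum_k\phi_k|\le6\rho\delta\le\rho/2$. Since $\chi_T=\mathrm iT\hat w+\sum_k\phi_k$, we conclude that

$$
\operatorname{Gap}(\hat x)=|\hat w|+|\hat z|\ge\rho/T.
$$

Finally, multiply the whole noise sequence by one uniformly random sign. This makes its mean zero. It changes only the sign of the trajectory, so the gap is unchanged. ∎
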